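\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Distributed Mirror Descent with Multiplicative Integral Feedback:
Convergence Rates Governed by the Network Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies convex optimization over a network of $n$ agents that have no
identifiers and exchange only their estimates and degrees. The guarantees of gossip and
integral feedback methods degrade with the spectral gap, which can be of order $1/n$ even
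when the diameter is constant. We remove this dependence by making two changes to
distributed mirror descent with integral feedback. The gain of each link follows the
running maximum of its integrator, and each agent scales its mirror map according to the
gains of its links. Undirected links may appear and fail arbitrarily, provided that some
connected spanning subgraph of diameter $\Delta$ remains active. For convex, relatively
smooth costs on bounded sets of known size, the averaged iterates have objective and
consensus errors $O(\Delta\log n/T)$ after $T$ rounds, and no global information about the
network is used. For smooth convex costs with a strongly convex average, a restarted
Euclidean version needs $O(\Delta\sqrt{\kappa}\log n\log(1/\epsilon))$ rounds, where
$\kappa$ is the ratio of average smoothness to strong convexity. This version is given the
problem constants and an upper estimate of $\Delta\log n$ that is tight up to a constant.
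Its rate is within a factor $O(\log n)$ of the black-box lower bound on every fixed graph.
We also construct graphs on which linear averaging protocols with equal link weights need
$\Omega(n^{1/4})$ rounds, while the proposed method needs $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

Mirror descent \cite{ny} adapts a gradient method to the geometry of a problem. In
favorable geometries, it turns a polynomial dependence on the dimension into a logarithmic
one. Sun and Shahrampour \cite{ss1} decentralized it with integral feedback: each agent
adds to its dual update the disagreement with its neighbors and the integral of that
disagreement. They proved asymptotic convergence in continuous time and left rates and
discretization to future work. The question behind that work is whether agents following a
simple local rule can be as fast as a centralized method.

A distributed problem has a second dimension, the number of agents $n$, and in that
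dimension the method of \cite{ss1} is Euclidean. Its Lyapunov function measures the
estimates by a Bregman divergence, but the integrator by a squared norm. At equilibrium
this norm is the energy of an electrical flow that balances the local gradients, and it can
scale as the inverse of the spectral gap $\gamma$. Accelerated gossip methods reduce the
factor $1/\gamma$ to $1/\sqrt{\gamma}$. Information, however, crosses the network in
$\Delta$ rounds, where $\Delta$ is the diameter, and one bottleneck is enough to make
$1/\sqrt{\gamma}$ of order $\sqrt n$ while $\Delta\le4$. Aggregation along a spanning tree
achieves the diameter, but it requires a root and a routing structure, which must be
repaired when links fail \cite{scaman17}.

In this work, we show that integral feedback can achieve the diameter, up to a logarithm,
once the integrator has a suitable geometry too. We let the gain of each link grow in
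proportion to the flow it carries, so that a bottleneck is widened in logarithmically many
multiplicative steps. An agent with large gains must then take small steps. The architecture
of \cite{ss1} allows this, because only primal variables are fed back, and so each agent can
rescale its mirror map without moving the equilibrium. We assume throughout that links are
undirected and that some connected spanning subgraph of diameter $\Delta$ stays active. The
agents do not know which subgraph this is. For convex, relatively smooth costs on bounded
sets of known size, we prove an ergodic rate $O(\Delta\log n/T)$ without global knowledge of
the network (Theorem~\ref{thm:convex}). For smooth convex costs with a strongly convex
average, we prove the complexity $O(\Delta\sqrt\kappa\log n\log(1/\epsilon))$ for a restarted
Euclidean version that is given the problem constants and an upper bound of order
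$\Delta\log n$ (Theorem~\ref{thm:linear}). To our knowledge, these are the first rates that
depend on the network only through $\Delta$ and $\log n$ for a deterministic method that has
no identifiers and sends one vector per round.

\subsection{Related Literature}

{\bf I) Integral Feedback and Distributed Mirror Descent:} Integral feedback for distributed
gradient flows was studied in \cite{gc,kia}, and for mirror descent in \cite{rlc,ss1}. Local
exponential convergence was proved in \cite{ss2}, and discrete-time rates were certified
through quadratic constraints in \cite{sfs}. Qiu et al.\ \cite{qiu} cover a broad class of
mirror maps by mixing dual variables. These works keep the link weights fixed, so the
resulting rates depend on the spectrum of the network matrix.

{\bf II) Spectral Gap and Diameter:} Scaman et al.\ \cite{scaman17} proved the lower bound
$\Omega(\Delta\sqrt\kappa\log(1/\epsilon))$ on every graph and matched it with a spanning
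tree. For gossip methods they obtained $O(\sqrt{\kappa_l/\gamma}\log(1/\epsilon))$ rounds,
where $\kappa_l$ is the ratio of the largest local smoothness constant to the smallest local
strong convexity constant. The same bound holds with primal gradients \cite{ksr}, and
$1/\sqrt\gamma$ is also the network factor for nonsmooth costs \cite{scaman18}. Olshevsky
\cite{olshevsky} obtained the factor $n$ on every graph, given a good bound on $n$. Recent
adaptive methods avoid the need to know network constants but keep a fixed gossip matrix
\cite{cks}. Accelerated spectral rates are also known for networks that have a persistent
connected subgraph or that vary slowly \cite{metelev,dvinskikh}. Known ways of approaching
the diameter use other resources. These include a spanning tree \cite{scaman17,relaysum},
many random numbers per message \cite{mas}, and, in static networks with numbered ports,
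descriptions of entire neighborhoods \cite{hendrickx}.

{\bf III) Adaptive Gains and Weights:} Several ingredients of the method have precedents.
With frozen gains, it is a diagonally preconditioned primal-dual method \cite{pc} in dual
averaging form \cite{nesterov}. Adaptive link gains are standard in consensus control
\cite{li}, and step sizes proportional to a running maximum appear in parameter-free
optimization \cite{dog}. The closest idea is Sherman's area-convex regularizer
\cite{sherman}, which weights a primal quadratic by dual variables to solve flow problems in
$\ell_1$--$\ell_\infty$ geometry. That method is centralized and normalizes its weights
globally. Olesker-Taylor and Zanetti \cite{oz} showed that changing the stationary weights of
a Markov chain can make its relaxation time $O(\Delta^2)$, by a construction based on a
spanning tree. Here the weights are produced by the feedback loop itself.

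\subsection{Paper Organization}
Section~\ref{sec:form} states the problem and the algorithm. Section~\ref{sec:main} analyzes
the feedback loop and derives the convergence rates. Section~\ref{sec:ex} compares the method
with linear protocols on explicit networks, and Section~\ref{sec:con} lists open questions.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||l|}
\hline
$[n]$ & the set $\{1,\ldots,n\}$, with $n\ge2$\\ \hline
$\norm{\cdot}$, $\ip{\cdot}{\cdot}$ & Euclidean norm and inner product\\ \hline
$\mathbf 1$ & vector whose entries all equal one\\ \hline
$\phi^\star$ & convex conjugate of $\phi$\\ \hline
$x_i^k$ & estimate of agent $i$ in round $k$\\ \hline
$e_{ij}^k$ & the disagreement $x_i^k-x_j^k$\\ \hline
\end{tabular}
\end{center}
The spectral gap $\gamma$ of a connected weighted graph is the ratio of the smallest nonzero
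eigenvalue of its Laplacian to the largest.

\subsection{Network Setting}
The agents work in synchronous rounds $k=0,1,\ldots$ In round $k$, a set $\Ec^k$ of
undirected links is active, and $\Nc_i^k$ is the set of neighbors of agent $i$. Each agent
knows which of its links are active and can tell them apart. A link is \emph{new} in round
$k$ if it lies in $\Ec^k\setminus\Ec^{k-1}$, where $\Ec^{-1}=\emptyset$. The indices $i\in[n]$
are used only in the analysis.

\begin{assumption}\label{a:net}
There is a connected graph on $[n]$, of diameter $\Delta$, all of whose links are active in
every round. We call it the \emph{backbone}.
\end{assumption}

A fixed connected graph is its own backbone. Links outside the backbone may be switched by
an adversary who observes the iterates.

\subsection{Distributed Optimization Problem}
Agent $i$ holds a cost $f_i$ and a set $X_i\subset\R^d$. The problem is
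\begin{equation}\label{eq:problem}
\underset{x\in X_1\cap\cdots\cap X_n}{\text{minimize}}\quad
F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}

\begin{assumption}\label{a:cvx}
Each $X_i$ is compact and convex, and $f_i$ is convex and continuous on $X_i$. There are a
point $x^\star\in\bigcap_iX_i$ and vectors $g_i^\star$ with $\sum_ig_i^\star=0$ such that
\begin{equation}\label{eq:kkt}
f_i(x)\ge f_i(x^\star)+\ip{g_i^\star}{x-x^\star}\quad\text{for all }x\in X_i .
\end{equation}
\end{assumption}

The point $x^\star$ then solves \eqref{eq:problem}, and we write $F^\star=F(x^\star)$. The
vectors $g_i^\star$ exist whenever the relative interiors of the sets $X_i$ meet
\cite[Thm.~23.8]{rock}, and in particular when the sets coincide. The quantity
$G=\frac1n\sum_i\norm{g_i^\star}$ measures how much the agents disagree at the solution.

\subsection{Local Mirror Maps}
Each agent may choose its own generating function $\phi_i$.

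\begin{assumption}\label{a:phi}
The function $\phi_i$ is continuous and $1$-strongly convex on the compact convex set $X_i$,
and it equals $+\infty$ elsewhere. Its minimum is $0$, and $\phi_i\le R^2/2$ on $X_i$ for a
number $R>0$ known to all agents.
\end{assumption}

For example, on the probability simplex one can take
$\phi_i(x)=\ln d+\sum_{l}x_l\ln x_l$ and $R^2=2\ln d$. The mirror map $\nabla\phi_i^\star(z)$
returns the minimizer of $\phi_i(x)-\ip zx$. Every point of $X_i$ is within distance $R$ of
the minimizer of $\phi_i$. Hence, if the sets have a common point,
\begin{equation}\label{eq:4R}
\norm{x-x'}\le4R\quad\text{for all }x\in X_i,\ x'\in X_j .
\end{equation}
Theorem~\ref{thm:convex} also uses relative smoothness \cite{bbt}.

\begin{assumption}\label{a:smooth}
The cost $f_i$ is differentiable at every point in the range of $\nabla\phi_i^\star$, and
$L_i\phi_i-f_i$ is convex on $X_i$ for a constant $L_i\ge0$ known to agent $i$.
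\end{assumption}

\subsection{Distributed Mirror Descent with Multiplicative Integral Feedback}
The parameters are a seed gain $\sigma>0$, local constants $\beta_i\ge0$, and weights
$a_k\in(0,1]$. Agent $i$ stores a dual variable $z_i$ and a scale $m_i$, with initial values
\[
z_i^0=0,\qquad m_i^0=\beta_i+2\sigma,\qquad x_i^0=\nabla\phi_i^\star(0).
\]
Each active link has an integrator $w_{ij}=-w_{ji}\in\R^d$ and a gain $c_{ij}=c_{ji}>0$, which
both endpoints compute. The state of a link is discarded when the link fails.

In round $k$, agent $i$ sends $x_i^k$ and $|\Nc_i^k|$ to its neighbors. On a new link it sets
\begin{equation}\label{eq:seed}
w_{ij}^k=0,\qquad c_{ij}^k=\frac{\sigma}{\max\{|\Nc_i^k|,|\Nc_j^k|\}^2}.
\end{equation}
On every other active link it sets
\begin{equation}\label{eq:link}
\begin{aligned}
w_{ij}^k&=w_{ij}^{k-1}+a_{k-1}c_{ij}^{k-1}e_{ij}^k,\\
c_{ij}^k&=\max\big\{c_{ij}^{k-1},\ \norm{w_{ij}^k}/(4R)\big\}.
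\end{aligned}
\end{equation}
It then computes one local gradient $g_i^k$ and updates
\begin{equation}\label{eq:node}
\begin{aligned}
y_i^k&=\sum_{j\in\Nc_i^k}\big(w_{ij}^k+a_kc_{ij}^ke_{ij}^k\big),\\
z_i^{k+1}&=z_i^k-a_k\,(g_i^k+y_i^k),\\
m_i^{k+1}&=\max\Big\{m_i^k,\ \beta_i+2\sigma+4\sum_{j\in\Nc_i^k}c_{ij}^k\Big\},\\
x_i^{k+1}&=\nabla\phi_i^\star\big(z_i^{k+1}/m_i^{k+1}\big).
\end{aligned}
\end{equation}
The output is the weighted average
\[
\bar x_i^k=\frac1{A_k}\sum_{t<k}a_tx_i^{t+1},\qquad A_k=\sum_{t<k}a_t .
\]

The basic method has $a_k=1$ and $g_i^k=\nabla f_i(x_i^k)$. If the graph, the gains and the
scales are frozen, it has the form of the discretized algorithm in \cite{ss1}, with dual
variable $z_i/m_i$ and step size $1/m_i$. Under \eqref{eq:link}, a persistent disagreement
makes the integrator grow geometrically instead of linearly.

The rule for the gains has a simple motivation. In the usual analysis, a link with gain $c$
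that must carry a flow $w$ contributes about $\norm w^2/c+cR^2$ to the error bound. The best
gain is $c=\norm w/R$, and it makes the contribution linear in $\norm w$. Routing the vectors
$g_i^\star$ to one vertex along shortest paths gives a flow with
$\sum\norm{w_{ij}}\le nG\Delta$, regardless of bottlenecks. Rule \eqref{eq:link} finds adequate
gains without computing any route.

\section{Main Results}\label{sec:main}

We first prove two estimates that hold for arbitrary inputs $g_i^k$. We then apply them to
convex costs in Section~\ref{sec:convex} and to strongly convex costs in
Section~\ref{sec:strong}.

\subsection{Analysis of the Feedback Loop}
Fix a horizon $T\ge1$, and write $A=A_T$, $\bar x_i=\bar x_i^T$ and
$\beta=\frac1n\sum_i\beta_i$. Define
\[
B_i^k(x)=\phi_i(x)-\phi_i(x_i^k)-\ip{z_i^k/m_i^k}{x-x_i^k}.
\]
Since $z_i^k/m_i^k$ is a subgradient of $\phi_i$ at $x_i^k$, we have
$B_i^k(x)\ge\frac12\norm{x-x_i^k}^2$. Let $C$ be the total growth of the gains, that is, the
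sum of $c_{ij}^k-c_{ij}^{k-1}$ over all updates \eqref{eq:link} with $k<T$, each link being
counted once per round. For a point $x^\star\in\bigcap_iX_i$, set
\[
S=\sum_{k<T}\sum_{i=1}^n\Big(a_k\ip{g_i^k}{x_i^{k+1}-x^\star}+\beta_iB_i^k(x_i^{k+1})\Big).
\]
The first lemma shows that raising a gain releases more energy from the integrator than it
costs to rescale the mirror maps.

\begin{lemma}\label{lem:energy}
Given Assumption~\ref{a:phi}, let $x^\star\in\bigcap_iX_i$. For any link sets and any inputs
$g_i^k$,
\begin{gather}
\sum_im_i^T\le n(\beta+10\sigma)+8C,\label{eq:mass}\\
S+\sum_im_i^TB_i^T(x^\star)+4R^2C\le\frac{n(\beta+10\sigma)R^2}2 .\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
-- \emph{Gains and scales.} Every active link satisfies $\norm{w_{ij}^k}\le4Rc_{ij}^k$. By
\eqref{eq:4R} and $a_k\le1$, a link that is not new therefore satisfies
$\norm{w_{ij}^k}\le8Rc_{ij}^{k-1}$, and so
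\begin{equation}\label{eq:double}
c_{ij}^{k-1}\le c_{ij}^k\le2c_{ij}^{k-1}.
\end{equation}
The links of agent $i$ that are new in round $k$ have total gain at most $\sigma$. Thus
$\sum_jc_{ij}^k\le\sigma+2\sum_jc_{ij}^{k-1}$, where each sum runs over the links active in
its round. By the rule for $m_i$, including its initial value,
\begin{equation}\label{eq:stable}
m_i^k\ge\beta_i+2\sum_{j\in\Nc_i^k}c_{ij}^k .
\end{equation}

Next, order the links of agent $i$ that are active in a given round by the time at which they
last became new, oldest first. When the $l$-th link became new, the first $l$ links were all
active, so its initial gain was at most $\sigma/l^2$. These initial gains sum to less than
$2\sigma$. Hence $m_i^T\le\beta_i+10\sigma+4C_i$, where $C_i$ is the part of $C$ that comes
from the links of agent $i$. Since $\sum_iC_i=2C$, this proves \eqref{eq:mass}.

-- \emph{Agents.} Let $\Psi_i^k(x)=m_i^k\phi_i(x)-\ip{z_i^k}x$, and let
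$V_i^k=\Psi_i^k(x_i^k)$ be its minimum. Then $V_i^0=0$ and
$\Psi_i^k=V_i^k+m_i^kB_i^k$. Because $\phi_i\ge0$ and $m_i^{k+1}\ge m_i^k$,
\[
V_i^{k+1}\ge V_i^k+m_i^kB_i^k(x_i^{k+1})+a_k\ip{g_i^k+y_i^k}{x_i^{k+1}}.
\]
Sum over $k$ and use $V_i^T=\Psi_i^T(x^\star)-m_i^TB_i^T(x^\star)$ together with
$\phi_i(x^\star)\le R^2/2$. This gives
\begin{multline}\label{eq:agent}
\sum_{k<T}\Big(a_k\ip{g_i^k+y_i^k}{x_i^{k+1}-x^\star}+m_i^kB_i^k(x_i^{k+1})\Big)\\
+m_i^TB_i^T(x^\star)\le m_i^TR^2/2 .
\end{multline}

-- \emph{Links.} We omit the subscripts $ij$. By antisymmetry,
\[
\sum_ia_k\ip{y_i^k}{x_i^{k+1}-x^\star}=\sum_{\Ec^k}a_k\ip{w^k+a_kc^ke^k}{e^{k+1}} .
\]
Put $\hat w^{k+1}=w^k+a_kc^ke^{k+1}$, which equals $w^{k+1}$ if the link is still active in
round $k+1$. Expanding the squares shows that each summand equals
\begin{equation}\label{eq:identity}
\frac{\norm{\hat w^{k+1}}^2-\norm{w^k}^2}{2c^k}
+\frac{a_k^2c^k}2\big(\norm{e^k}^2-\norm{e^{k+1}-e^k}^2\big).
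\end{equation}
By \eqref{eq:stable},
\begin{align*}
\sum_{\Ec^k}\frac{c^k}2\norm{e^{k+1}-e^k}^2
&\le\sum_i\sum_{j\in\Nc_i^k}c_{ij}^k\norm{x_i^{k+1}-x_i^k}^2\\
&\le\sum_i(m_i^k-\beta_i)B_i^k(x_i^{k+1}).
\end{align*}
Now let $s,\ldots,t$ be a maximal run of rounds in $\{0,\ldots,T-1\}$ during which a link is
active. Since $w^s=0$, the first terms of \eqref{eq:identity} over this run add up to
\[
\frac{\norm{\hat w^{t+1}}^2}{2c^t}
+\sum_{k=s+1}^t\frac{\norm{w^k}^2}2\Big(\frac1{c^{k-1}}-\frac1{c^k}\Big).
\]
The $k$-th term vanishes unless the gain increases. In that case $\norm{w^k}=4Rc^k$, and the
term is at least $8R^2(c^k-c^{k-1})$. Summing over all links and runs, we obtain
\begin{multline*}
\sum_{k<T}\sum_i\Big(a_k\ip{y_i^k}{x_i^{k+1}-x^\star}+(m_i^k-\beta_i)B_i^k(x_i^{k+1})\Big)\\
\ge8R^2C .
\end{multline*}
Insert this into the sum of \eqref{eq:agent} over $i$, and bound the right side by
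\eqref{eq:mass}. The result is \eqref{eq:energy}.
\end{proof}

The second lemma bounds the accumulated disagreement on every backbone link by a logarithm.
Define
\begin{equation}\label{eq:Lambda}
\Lambda=12\log_2n+3\log_2\Big(1+\frac\beta\sigma+\frac G{\sigma R}\Big).
\end{equation}

\begin{lemma}\label{lem:consensus}
Given Assumptions~\ref{a:net} and \ref{a:phi}, let $x^\star\in\bigcap_iX_i$. Let the vectors
$g_i^\star$ satisfy $\sum_ig_i^\star=0$ and $\frac1n\sum_i\norm{g_i^\star}\le G$, and suppose
that
\begin{equation}\label{eq:hyp}
S\ge A\sum_i\ip{g_i^\star}{\bar x_i-x^\star}-2n\beta R^2 .
\end{equation}
Then
\[
\delta:=\max_{i,j}\norm{\bar x_i-\bar x_j}\le\frac{4\Delta R\Lambda}A .
\]
\end{lemma}

\begin{proof}
Take a backbone link $\{i,j\}$. With the notation of the previous proof, summation by parts
gives
\begin{align*}
A(\bar x_i-\bar x_j)&=\sum_{k<T}\frac{\hat w^{k+1}-w^k}{c^k}\\
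&=\frac{\hat w^T}{c^{T-1}}+\sum_{k=1}^{T-1}w^k\Big(\frac1{c^{k-1}}-\frac1{c^k}\Big).
\end{align*}
The first term has norm at most $8R$. The $k$-th term of the sum has norm
$4R(c^k/c^{k-1}-1)$. By \eqref{eq:double} and the inequality $u-1\le\log_2u$ on $[1,2]$, this
is at most $4R\log_2(c^k/c^{k-1})$. Moreover, $c^0\ge\sigma/n^2$ and $c^{T-1}\le c^0+C$.
Therefore
\[
A\norm{\bar x_i-\bar x_j}\le4R\lambda,\qquad\lambda:=2+\log_2(1+n^2C/\sigma).
\]
Adding along shortest paths of the backbone gives $\delta\le4\Delta R\lambda/A$. It remains to
show that $\lambda\le\Lambda$.

Since the vectors $g_i^\star$ sum to zero,
\begin{equation}\label{eq:Gdelta}
\sum_i\ip{g_i^\star}{\bar x_i-x^\star}=\sum_i\ip{g_i^\star}{\bar x_i-\bar x_1}\ge-nG\delta .
\end{equation}
Combining \eqref{eq:energy}, \eqref{eq:hyp} and \eqref{eq:Gdelta} yields
\begin{equation}\label{eq:Cbound}
C\le\frac{n(5\beta+10\sigma)}8+\frac{nG\Delta\lambda}R .
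\end{equation}
Let $Q=n^4(1+\beta/\sigma+G/(\sigma R))$, so that $Q\ge16$ and $\Lambda=3\log_2Q$. Using
$\Delta\le n$, $\lambda\ge2$ and $1+\frac54n^3\le n^4$, we get from \eqref{eq:Cbound} that
\[
2^{\lambda-2}=1+n^2C/\sigma\le Q\lambda .
\]
If $\lambda<4$, then $\lambda\le\Lambda$. Otherwise $\lambda\le2^{\lambda/2}$, and hence
$\lambda\le4+2\log_2Q\le\Lambda$.
\end{proof}

\subsection{Convergence for Convex Costs}\label{sec:convex}

\begin{theorem}\label{thm:convex}
Given Assumptions~\ref{a:net}--\ref{a:smooth}, run \eqref{eq:seed}--\eqref{eq:node} with
$a_k=1$, $\beta_i=L_i$, $g_i^k=\nabla f_i(x_i^k)$ and any $\sigma>0$. Let
$L=\frac1n\sum_iL_i$, and let $\Lambda$ be given by \eqref{eq:Lambda} with $\beta=L$. Then,
for every $T\ge1$,
\begin{gather*}
\max_{i,j}\norm{\bar x_i^T-\bar x_j^T}\le\frac{4\Delta R\Lambda}T,\\
-\frac{4G\Delta R\Lambda}T\le\frac1n\sum_if_i(\bar x_i^T)-F^\star\le\frac{(L+10\sigma)R^2}{2T}.
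\end{gather*}
If, in addition, the sets $X_i$ coincide and each $f_i$ is $M_i$-Lipschitz, then every agent
$j$ satisfies, with $M=\frac1n\sum_iM_i$,
\begin{equation}\label{eq:each}
F(\bar x_j^T)-F^\star\le\frac{(L+10\sigma)R^2+8M\Delta R\Lambda}{2T}.
\end{equation}
\end{theorem}

\begin{proof}
For $x\in X_i$, the directional derivative of the convex function $L_i\phi_i-f_i$ at $x_i^k$
along $x-x_i^k$ is at least $\ip{L_iz_i^k/m_i^k-g_i^k}{x-x_i^k}$. Hence
\[
f_i(x)\le f_i(x_i^k)+\ip{g_i^k}{x-x_i^k}+L_iB_i^k(x).
\]
Take $x=x_i^{k+1}$ and use $f_i(x^\star)\ge f_i(x_i^k)+\ip{g_i^k}{x^\star-x_i^k}$. This shows
that the $(k,i)$ term of $S$ is at least $f_i(x_i^{k+1})-f_i(x^\star)$. By Jensen's
inequality,
\begin{equation}\label{eq:Slower}
S\ge T\sum_i\big(f_i(\bar x_i)-f_i(x^\star)\big).
\end{equation}
The upper bound on the objective now follows from \eqref{eq:energy}. By \eqref{eq:kkt},
inequality \eqref{eq:Slower} also implies \eqref{eq:hyp}, so Lemma~\ref{lem:consensus} gives
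the consensus bound. The lower bound on the objective follows from \eqref{eq:kkt} and
\eqref{eq:Gdelta}. Finally, $F(\bar x_j)\le\frac1n\sum_if_i(\bar x_i)+M\delta$ gives
\eqref{eq:each}.
\end{proof}

The update in Theorem~\ref{thm:convex} is time-invariant, and it uses none of $n$, $\Delta$,
$\gamma$, $G$ and $T$. By \eqref{eq:Cbound}, the gains remain bounded as $T\to\infty$. The same
argument covers nonsmooth costs when the horizon is known.

\begin{corollary}\label{cor:nonsmooth}
Given Assumptions~\ref{a:net} and \ref{a:phi}, suppose that $X_i=X$ for all $i$, and that
$f_i:\R^d\to\R$ is convex with subgradients of norm at most $M_i>0$ on $X$. Let
$M=\frac1n\sum_iM_i$. Run $T$ rounds with $a_k=1$, $g_i^k\in\partial f_i(x_i^k)$,
$\beta_i=M_i\sqrt T/R$ and $\sigma=M\sqrt T/R$. Then every agent $j$ satisfies
\[
F(\bar x_j^T)-F^\star\le\frac{15MR}{2\sqrt T}+\frac{72MR\Delta\log_2n}T .
\]
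\end{corollary}

\begin{proof}
At a minimizer $x^\star$, there are $s_i\in\partial f_i(x^\star)$ whose average $\bar s$
satisfies $\ip{\bar s}{x-x^\star}\ge0$ on $X$. Thus \eqref{eq:kkt} holds with
$g_i^\star=s_i-\bar s$. This gives $G\le2M$ and $\Lambda\le18\log_2n$.

Write $u=\norm{x_i^{k+1}-x_i^k}$. The $(k,i)$ term of $S$ is at least
\[
f_i(x_i^{k+1})-f_i(x^\star)-2M_iu+\beta_iu^2/2 .
\]
The last two terms sum to at least $-2M_i^2/\beta_i=-2\beta_iR^2/T$. So \eqref{eq:Slower} holds
after subtracting $2n\beta R^2$ from its right side, which still implies \eqref{eq:hyp}. Apply
Lemmas~\ref{lem:energy} and \ref{lem:consensus} as before, with $\beta=\sigma$.
\end{proof}

\subsection{Linear Convergence for Strongly Convex Costs}\label{sec:strong}
We now minimize $F$ over $\R^d$. As in \cite{ss1}, strong convexity is required only of the
global function.

\begin{assumption}\label{a:strong}
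Each $f_i:\R^d\to\R$ is convex and has an $L_i$-Lipschitz gradient. The function $F$ is
$\mu$-strongly convex, with minimizer $x^\star$. Agent $i$ knows $L_i$, $\mu$, and a common
number $L\ge\frac1n\sum_iL_i$. We write $\kappa=L/\mu$.
\end{assumption}

The algorithm runs in epochs of $T$ rounds. At the start of an epoch, agent $i$ holds a center
$b_i$, a price $p_i$ and a common radius $r$. It restarts \eqref{eq:seed}--\eqref{eq:node},
treating all links as new, with
\begin{gather*}
R=2r,\quad X_i=\{x:\norm{x-b_i}\le R\},\\
\phi_i(x)=\tfrac12\norm{x-b_i}^2\ \text{ on }X_i,\\
\sigma=\sqrt{L\mu},\quad\beta_i=2L_i/T,\quad a_k=(k+1)/T .
\end{gather*}
As in accelerated primal-dual methods \cite{clo}, gradients are taken at averaged points:
\[
g_i^k=\nabla f_i(v_i^k)+p_i,\qquad v_i^k=\frac{A_k\bar x_i^k+a_kx_i^k}{A_{k+1}},
\]
where $v_i^0=x_i^0$. At the end of the epoch, the agent sets
\[
b_i^+=\bar x_i^T,\qquad p_i^+=p_i+\frac1A\sum_{k<T}a_ky_i^k,\qquad r^+=\frac r2 .
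\]
The first epoch has $p_i=0$, arbitrary centers, and a known radius $r_0>0$ such that
\begin{equation}\label{eq:r0}
r_0\ge\max\Big\{\max_i\norm{b_i-x^\star},\ \frac1{n\sigma}\sum_i\norm{\nabla f_i(x^\star)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:linear}
Given Assumption~\ref{a:strong} and \eqref{eq:r0}, suppose that Assumption~\ref{a:net} holds
within each epoch, with a backbone of diameter at most $\Delta$ that may change between
epochs. Let $N\ge\Delta\log_2n$ and $T=\lceil5000N\sqrt\kappa\,\rceil$. After $s$ epochs,
\[
\max_i\norm{b_i-x^\star}\le2^{-s}r_0 .
\]
Thus, if $N=O(\Delta\log n)$ and $\epsilon\le r_0/2$, every agent is within distance $\epsilon$
of $x^\star$ after $O(\Delta\sqrt\kappa\,\log n\,\log(r_0/\epsilon))$ rounds.
\end{theorem}

\begin{proof}
Put $g_i^\star=\nabla f_i(x^\star)+p_i$. We show that every epoch preserves the conditions
\begin{equation}\label{eq:inv}
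\sum_ip_i=0,\quad\max_i\norm{b_i-x^\star}\le r,\quad\frac1n\sum_i\norm{g_i^\star}\le\sigma r,
\end{equation}
which hold initially by \eqref{eq:r0}. The first condition is preserved because
$\sum_iy_i^k=0$. Under \eqref{eq:inv}, Assumption~\ref{a:phi} holds,
$x^\star\in\bigcap_iX_i$, and $\sum_ig_i^\star=0$. We take $G=\sigma r$.

-- \emph{One epoch.} Let $\tilde f_i(x)=f_i(x)+\ip{p_i}x$, and let $\ell_i^k$ be its tangent
affine function at $v_i^k$. We have
\[
\bar x_i^{k+1}-v_i^k=\frac{a_k}{A_{k+1}}(x_i^{k+1}-x_i^k),\qquad\frac{a_k^2}{A_{k+1}}\le\frac2T .
\]
Smoothness and $\ell_i^k\le\tilde f_i$ therefore give
\[
A_{k+1}\tilde f_i(\bar x_i^{k+1})\le A_k\tilde f_i(\bar x_i^k)+a_k\ell_i^k(x_i^{k+1})
+\beta_iB_i^k(x_i^{k+1}).
\]
Define $\ell_i=\frac1A\sum_{k<T}a_k\ell_i^k$, and introduce the nonnegative quantities
\begin{align*}
\Gamma_i&=\tilde f_i(x^\star)-\ell_i(x^\star),\\
h_i(x)&=f_i(x)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{x-x^\star}.
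\end{align*}
Use $\ell_i^k(x_i^{k+1})=\ell_i^k(x^\star)+\ip{g_i^k}{x_i^{k+1}-x^\star}$ and sum over $k$ and
$i$. This gives
\begin{equation}\label{eq:Sacc}
S\ge A\sum_i\big(h_i(\bar x_i)+\Gamma_i+\ip{g_i^\star}{\bar x_i-x^\star}\big).
\end{equation}
In particular, \eqref{eq:hyp} holds. We have $\beta/\sigma\le2\sqrt\kappa/T\le1/2$ and
$G/(\sigma R)=1/2$, so $\Lambda\le15\log_2n$. Since $A\ge T/2$, Lemma~\ref{lem:consensus} gives
\begin{equation}\label{eq:deltanum}
\delta\le\frac{240\,r\Delta\log_2n}T\le\frac{0.048\,r}{\sqrt\kappa}.
\end{equation}
Combining \eqref{eq:energy}, \eqref{eq:Gdelta} and \eqref{eq:Sacc}, we find
\begin{multline}\label{eq:master}
\frac1n\sum_i\big(h_i(\bar x_i)+\Gamma_i\big)\\
+\frac1{nA}\Big(\sum_im_i^TB_i^T(x^\star)+4R^2C\Big)\le\Theta,
\end{multline}
where, using $\sigma=\mu\sqrt\kappa$ and $N\ge1$,
\[
\Theta:=\frac{(\beta+10\sigma)R^2}{2A}+G\delta\le\frac{42\sigma r^2}T+0.048\,\mu r^2
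\le0.057\,\mu r^2 .
\]

-- \emph{The new centers.} A nonnegative function $h$ on $\R^d$ with an $L_i$-Lipschitz gradient
satisfies $\norm{\nabla h}^2\le2L_ih$. Consequently
$h(x)\le2h(x')+L_i\norm{x-x'}^2$ for all $x,x'$. Apply this to each $h_i$, whose average is
$F-F^\star$. By \eqref{eq:deltanum} and \eqref{eq:master}, every agent $j$ satisfies
\[
\frac\mu2\norm{\bar x_j-x^\star}^2\le\frac1n\sum_ih_i(\bar x_j)\le2\Theta+L\delta^2\le\frac{\mu r^2}8 .
\]
Hence $\norm{b_j^+-x^\star}\le r/2$.

-- \emph{The new prices.} The update of $z_i$ gives $z_i^T=-A(\nabla\ell_i+p_i^+-p_i)$, so
\begin{equation}\label{eq:price}
\nabla f_i(x^\star)+p_i^+=(g_i^\star-\nabla\ell_i)-z_i^T/A .
\end{equation}
The function $\tilde f_i-\ell_i$ is nonnegative and has an $L_i$-Lipschitz gradient, so
$\norm{g_i^\star-\nabla\ell_i}^2\le2L_i\Gamma_i$. By the Cauchy--Schwarz inequality and
\eqref{eq:master}, the first term in \eqref{eq:price} has average norm at most
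$\sqrt{2L\Theta}$.

For the second term, choose a unit vector $\xi$ with $\ip{z_i^T}\xi=\norm{z_i^T}$. The point
$x^\star+r\xi$ lies in $X_i$, and therefore
\begin{align*}
m_i^TB_i^T(x^\star)&\ge\Psi_i^T(x^\star)-\Psi_i^T(x^\star+r\xi)\\
&\ge r\norm{z_i^T}-m_i^TR^2/2 .
\end{align*}
Summing over $i$ and using \eqref{eq:mass} and \eqref{eq:master} gives
$r\sum_i\norm{z_i^T}\le2nA\Theta$. Since $\mu\le\sigma$, we conclude that
\begin{align*}
\frac1n\sum_i\norm{\nabla f_i(x^\star)+p_i^+}&\le\sqrt{2L\Theta}+2\Theta/r\\
&\le(0.338+0.114)\,\sigma r\le\sigma r/2 .
\end{align*}
Thus \eqref{eq:inv} holds for the next epoch.
\end{proof}

The rate is nearly optimal on each individual graph. On any fixed graph of diameter $\Delta$,
and for all sufficiently large $\kappa$, \cite[Thm.~1]{scaman17} gives quadratic costs on
$\ell_2$ that require $\Omega(\Delta\sqrt\kappa\log(1/\epsilon))$ rounds as $\epsilon\to0$. The
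bound applies to every black-box procedure, that is, every method whose vectors lie in the
span of its local gradients and of the vectors received from neighbors. In that construction
the costs are convex, and the ratio of their average smoothness to the strong convexity of $F$
is at most $\kappa$. Our method, started from $b_i=0$, is such a procedure, and its analysis
does not depend on the dimension. The coefficient of $\log(1/\epsilon)$ in
Theorem~\ref{thm:linear} is therefore optimal in this class up to a factor $O(\log n)$.

If no bound $N$ is available, the agents can work in stages $l=1,2,\ldots$ Stage $l$ starts
again from the initial data and runs $2^l$ epochs with $N=2^l$. Under
Assumption~\ref{a:net}, every stage with $2^l\ge\Delta\log_2n+\log_2(r_0/\epsilon)$ has
accuracy $\epsilon$. Reporting the last completed stage gives the weaker bound
$O(\sqrt\kappa\,(\Delta\log n+\log(r_0/\epsilon))^2)$ without global knowledge of the network.

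\section{Comparison with Linear Protocols}\label{sec:ex}

\subsection{Examples}
{\bf -- A Bottleneck:} Join two cliques of equal size through one additional agent, so that
$\Delta\le4$. Consider the vector that is $1$ on one clique, $-1$ on the other, and $0$ at the
middle agent. Its Laplacian quadratic form equals the weighted degree of the middle agent,
which is at most the largest eigenvalue. Hence $\gamma\le1/(n-1)$ for every choice of positive
link weights. The accelerated gossip bounds of \cite{scaman17,ksr} then contain a factor of
order at least $\sqrt n$, where Theorem~\ref{thm:linear} has $\log n$.

{\bf -- Rings and Expanders:} On a ring, $\Delta$ and $1/\sqrt\gamma$ have the same order. On a
bounded-degree expander, $\gamma$ is constant and $\Delta$ is of order $\log n$. When
$\kappa_l$ is comparable to $\kappa$, our bound exceeds the accelerated gossip bound on these
graphs by factors of order $\log n$ and $\log^2n$, respectively.

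\subsection{A Lower Bound for Linear Protocols}
Consider the averaging problem $f_i(x)=\frac12(x-u_i)^2$, whose solution is the mean $\bar u$.
Take the Euclidean mirror map, zero initial states and equal link weights. After $k$ exchanges,
the algorithm of \cite{ss1}, EXTRA \cite{extra}, and the accelerated methods of
\cite{scaman17,ksr} all output a vector $P(\Lc)u$. Here $\Lc$ is the Laplacian and $P$ is a
polynomial of degree at most $k$. On a regular graph, any rule that sets link weights from the
degrees gives equal weights. The next result allows $P$ to be chosen with full knowledge of the
graph.

\begin{theorem}\label{thm:lower}
For every integer $q\ge1$, there is a regular graph with $n=4^q$ vertices and diameter at most
$q+3$ that has the following properties.

(i) If a real polynomial $P$ satisfies $\norm{P(\Lc)u-\bar u\mathbf 1}_\infty\le1/3$ for all
$u\in\{-1,1\}^n$, then $\deg P\ge\sqrt{(\sqrt n-1)/6}$.

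(ii) The algorithm of Theorem~\ref{thm:convex}, with $X_i=[-1,1]$, $\phi_i(x)=x^2/2$ and
$R=L_i=\sigma=1$, reaches this accuracy for all such $u$ in $O(\log^2n)$ rounds.
\end{theorem}

\begin{proof}
Let $\varepsilon_0,\ldots,\varepsilon_{q-1}$ be the unit vectors of $\mathbb Z_2^q$. For
$g\ne0$, let $\iota(g)$ be the position of the highest nonzero bit of $g$. Take the Cayley graph
of $\mathbb Z_2^q\times\mathbb Z_2^q$ with the generators $(\varepsilon_{\iota(g)},g)$, $g\ne0$,
and $(0,\varepsilon_{q-1})$.

At most $q$ steps of the form $(\varepsilon_l,\varepsilon_l)$ set the first component to any
desired value. One further step sets the highest bit of the second component. The two steps
$(\varepsilon_{q-1},\varepsilon_{q-1}+g)$ and $(\varepsilon_{q-1},\varepsilon_{q-1})$ then add
any $g$ whose highest bit is zero. The diameter is thus at most $q+3$.

For $\nu\in\mathbb Z_2^q$, the vector $u_{(s,t)}=(-1)^{\nu\cdot s}$ is an eigenvector of $\Lc$,
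and it has mean zero if $\nu\ne0$. Exactly $2^l$ generators have first component
$\varepsilon_l$, so the eigenvalue is $2\sum_{l:\nu_l=1}2^l$. With $K=2^q-1$, the polynomial
$\pi(x)=P(2x)$ therefore satisfies
\[
\tfrac23\le\pi(0)\le\tfrac43,\qquad|\pi(j)|\le\tfrac13\quad(j=1,\ldots,K).
\]
We finish with the argument of \cite{ns}. Let $\theta=\max_{[0,K]}|\pi'|$, so that
$\theta\ge1/3$. On $[0,K]$, the values of $\pi$ lie in an interval of length $5/3+\theta$.
Markov's inequality for polynomials gives $\theta\le(\deg P)^2(5/3+\theta)/K$. Hence
$(\deg P)^2\ge K/6$, which proves (i).

For (ii), we have $G\le1$, $M=2$, $\Lambda=O(\log n)$ and
$F(x)-F^\star=\frac12(x-\bar u)^2$. The claim follows from \eqref{eq:each}.
\end{proof}

\section{Conclusion}\label{sec:con}
We gave the integrator of distributed mirror descent a multiplicative gain and rescaled the
local mirror maps to match. Under the stated assumptions, the resulting rates depend on the
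network only through $\log n$ and the diameter of a persistent connected subgraph. They are
unaffected by bottlenecks and by failures of the other links. For smooth strongly convex
problems, the restarted version is within a logarithmic factor of the black-box lower bound on
every fixed graph.

Several questions remain open. Our guarantees concern averaged iterates and need a known
radius. The linear rate also uses Euclidean geometry and restarts, and its near-optimal form
needs a bound on $\Delta\log n$. The method evaluates one gradient in every round, so its
number of gradient evaluations is not optimal. We do not know whether the factor $\log n$ is
necessary, or whether directed links and delays can be handled. The constants have not been
optimized, and the method has not been tested numerically.

\end{document}
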